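# How Long Simple Load Balancing Remembers Its Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the simple load balancing process on the complete graph with $n$ nodes, a random ordered pair of nodes splits its tokens evenly, and the first node receives the odd token. We ask when the process *forgets* its input: when is the load vector determined by the chosen pairs and the number of tokens, for all inputs of discrepancy at most $\Delta$ at once? For $\Delta\ge1$ with $\ln\Delta=o(n)$, we show that this takes $\binom n2(\ln n+\ln\kappa+G_n)$ steps. Here $G_n$ converges in distribution to a standard Gumbel variable, and $\kappa\ge4$ is an absolute constant whose exact value we leave open. We also find the rate at which memory is lost. For a fixed number of tokens, $\Delta\ge2$, and $Cn(\ln\Delta+\ln^4n)\le t\le cn^2$, the number of load vectors that survive $t$ steps is typically $\exp(\Theta(n^2/t))$. The case $\Delta=1$ gives the limit law for the number of uniformly random comparators needed to form a sorting network.

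## 1 Introduction

Berenbrink, Friedetzky, Kaaser, and Kling [5] analyze the following process on $n$ nodes. Each step draws a uniformly random ordered pair $(u,v)$ of distinct nodes. Node $u$ gets the rounded-up average of the two loads, and node $v$ gets the rounded-down average. They prove that an input of discrepancy $\Delta$ reaches discrepancy at most two within $O(n\log n+n\log\Delta)$ steps, with high probability.

In this rule the order of the pair decides who gets the odd token, regardless of which node held more. Different inputs driven by the same pairs can therefore merge. We ask how long it takes until the placement of the tokens reveals nothing about the input except its total, even to an observer who has seen every pair.

Forgetting turns out to be much slower than balancing. Suppose that $\Delta\ge 2$ is polynomial in $n$. After $t$ steps, with $n\ln^4n\ll t\ll n^2$, the process still carries $\Theta(n^2/t)$ bits about an input of known total, measured by the logarithm of the number of possible outputs. The last trace of the input, over all totals, disappears after $\frac12n^2\ln n+O(n^2)$ steps, with Gumbel fluctuations.

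The difficulty is that there are exponentially many inputs, while a single input is still remembered at that time with probability of order $1/n$. We overcome this by encoding the surviving load vectors as integer partitions. There are only $e^{O(\sqrt N)}$ partitions of size at most $N$, and within $O(n^2/\sqrt N)$ steps each drops to size $N/2$ except with probability $e^{-\Omega(\sqrt N)}$. A union bound is thus affordable at every scale, and the times for the scales are summable.

**Related Work.** Analyses of discrete load balancing usually bound the discrepancy. Rabani, Sinclair, and Wanka [13] do so by comparison with divisible load, an idea we use in Phase 1. Sauerwald and Sun [14] and Berenbrink et al. [4] reach constant discrepancy on general graphs. Such bounds do not imply forgetting, since there can be exponentially many perfectly balanced vectors with the same total. From [5] we borrow token heights, the quadratic potential, and the symmetry between high and low loads.

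A sequence of pairs that forgets *all* inputs is, up to a permutation of the outputs, a counting network in the sense of Aspnes, Herlihy, and Shavit [3]. These exist only when $n$ is a power of two [1], so a bound on the initial discrepancy is needed in general.

For $\Delta=1$, our question is equivalent to asking when uniformly random comparators form a sorting network. Sorting one *fixed* worst-case input in this way takes $\Theta(n^2\log n)$ comparisons; see Gruber, Holzer, and Ruepp [7] and Olesker-Taylor [12]. The latter uses a death chain with quadratic rates, which reappears in our Lemma 9. A union bound of its tail estimate over all binary inputs gives only $O(n^3)$. The all-inputs question for comparators was raised by Irving [8], who noted the coupon collector bound $\Omega(n^2\log n)$. We cite that discussion from memory and claim no priority for the order of magnitude in this special case. We know of no earlier proof of the sharp threshold, the limit law, or the $\exp(\Theta(n^2/t))$ count. The random sorting networks of [6] are random reduced words, a different object.

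### 1.1 Model and Notation

Load vectors are elements of $\mathbb Z^n$. Negative loads are harmless, since the process commutes with adding a constant to all loads. The *discrepancy* of a vector is its largest entry minus its smallest, and it never increases.

For integers $m$ and $\Delta\ge1$, let $X(m,\Delta)$ be the set of vectors with total $m$ and discrepancy at most $\Delta$. We drive all vectors by the same random pairs. Let $R_t(m,\Delta)$ be the size of the image of $X(m,\Delta)$ after $t$ steps. It is non-increasing in $t$ and depends on $m$ only modulo $n$. The *forgetting time* is
$$S(\Delta)=\min\{t: R_t(m,\Delta)=1\text{ for all }m\}.$$
We write $B=\binom n2$ and assume that $n$ is sufficiently large.

**Ranks.** We first apply the standard untangling of comparator networks [10, §5.3.4]. Give node $i$ the initial rank $i$. When $(u,v)$ is drawn, $u$ takes the smaller of their two ranks and $v$ the larger. Ranks depend only on the pairs drawn so far. Hence the next pair of ranks is uniform and independent of the past, and listing loads by rank does not change $R_t$.

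From now on we therefore use the following rule: *draw a uniform pair $i<j$, and give the odd token to $i$.*

**Slots.** For $h\in\mathbb Z$ and $i\in\{1,\dots,n\}$, the integer $hn+i$ is the *slot* of node $i$ at height $h$. A vector $x$ *occupies* this slot if $h<x_i$. Otherwise the slot is *empty*. This is the abacus of partition theory [9]. Balancing two nodes packs their tokens into their lowest slots.

The *step vector* $b^m$ occupies exactly the slots $\le m$. It lies in $X(m,1)$ and is fixed by every pair. Thus $R_t(m,\Delta)=1$ holds exactly when all of $X(m,\Delta)$ has reached $b^m$.

Let $s_\theta(x)=\sum_i\max\{x_i-b_i^\theta,0\}$ be the number of occupied slots above $\theta$. If $x$ has total $m$, then $s_m(x)$ also counts its empty slots $\le m$. We use three facts.

- **(F1)** Balancing preserves the coordinatewise order of vectors.
- **(F2)** The quantity $s_\theta$ never increases. It decreases if the two nodes have an occupied slot $>\theta$ and an empty slot $\le\theta$. Indeed, the difference between the numbers of these two kinds of slots is conserved, and after packing one kind is absent from the pair.
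- **(F3)** The map $x_i\mapsto-x_{n+1-i}$ preserves the law of the process. It sends slot $k$ to $1-k$ and exchanges occupied and empty slots.

**Time.** In most of the analysis, every pair has an independent Poisson clock of rate one and balances when its clock rings. We write $\tau$ for this *time* and $t$ for numbers of *steps*. The number of steps by time $\tau$ is Poisson with mean $B\tau$.

## 2 Analysis

We follow all inputs simultaneously through four phases. Phase 1 brings their discrepancy down to $O(\log n)$. Phase 2 confines all misplaced tokens to a window of at most $n/2$ slots, where balancing acts as a comparator. Phase 3 shrinks the set of surviving vectors scale by scale. Phase 4 treats the last survivors, which determine the limit law. Our results are as follows.

**Theorem 1.** *There is an absolute constant $\kappa\in[4,\infty)$ such that, whenever $\Delta=\Delta(n)\ge1$ and $\ln\Delta=o(n)$, every fixed $y\in\mathbb R$ satisfies*
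$$\lim_{n\to\infty}\Pr\left[S(\Delta)\le\binom n2(\ln n+y)\right]=\exp(-\kappa e^{-y}).$$

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $m\in\mathbb Z$, $\Delta\ge2$, and $Cn(\ln\Delta+\ln^4n)\le t\le cn^2$. With probability at least $1-n^{-2}-3e^{-cn^2/t}$,*
$$e^{cn^2/t}\le R_t(m,\Delta)\le e^{Cn^2/t}.$$

**Theorem 3.** *For every $\Delta\ge1$, we have $S(\Delta)=O(n^2\log n+n\log\Delta)$ with probability $1-O(1/n)$. If $\ln\Delta\le e^{cn}$ for a suitable absolute constant $c>0$, then a matching lower bound holds with probability $1-o(1)$.*

On binary vectors, balancing $i<j$ puts the maximum on $i$ and the minimum on $j$. Theorem 1 with $\Delta=1$ and the zero-one principle [10] therefore give the following.

**Corollary 4.** *A sequence of $\lfloor\binom n2(\ln n+y)\rfloor$ independent uniformly random comparators $i<j$ is a sorting network with probability tending to $\exp(-\kappa e^{-y})$.*

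A sorting network must contain all $n-1$ comparators of the form $(i,i+1)$. Collecting them obeys the same limit law with $1$ in place of $\kappa$. Since $\kappa\ge4$, this obstruction explains the leading term but not the term of order $n^2$.

The lower bound in Theorem 3 needs some restriction on $\Delta$. If $n$ is a power of two, a fixed counting network almost surely occurs as a block of consecutive steps, and so $\sup_\Delta S(\Delta)<\infty$.

Most of our union bounds use the next lemma. A *state* is a load vector, or a pair of load vectors driven by the same clocks.

**Lemma 5.** *Let $A$ be a finite set of states. Classify the states reachable from $A$ as good or bad, so that good states remain good. Let $f$ be a function on these states with values in $\{0,\dots,a\}$ that never increases along the process. Suppose that in every bad state at least $\rho$ pairs decrease $f$. Then*
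$$\Pr[\text{some state started in }A\text{ is bad at time }\tau]\le|A|\,4^a e^{-3\rho\tau/4}.$$

*Proof.* Let $V=4^f$ on bad states and $V=0$ on good states. No ring increases $V$, and in a bad state at least $\rho$ clocks reduce it by at least $3V/4$. From any start, the expectation of $V$ at time $\tau$ is therefore at most $4^ae^{-3\rho\tau/4}$. Apply Markov's inequality and sum over $A$. ∎

### 2.1 Phase 1: Logarithmic Discrepancy

Let $K=\lfloor400\ln n\rfloor$.

**Lemma 6.** *With probability at least $1-4n^{-5}$, all vectors of discrepancy at most $\Delta$ reach discrepancy at most $K$ within time $O((\ln\Delta+\ln n)/n)$.*

*Proof.* We cut time into rounds of length $\tau_0=20\ln n/n$ and identify two properties of a round that help all inputs at once.

First, let $P$ be the matrix by which the round acts on divisible load, and let $J$ be the matrix with all entries $1/n$. For a real vector $\xi$ with mean $\bar\xi$, put $\Phi=\sum_i(\xi_i-\bar\xi)^2$. Exact averaging of $i$ and $j$ lowers $\Phi$ by $(\xi_i-\xi_j)^2/2$, and these amounts sum to $n\Phi/2$ over all pairs. Applying this to the unit vectors gives
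$$\mathbb E\|P-J\|_F^2=(n-1)e^{-n\tau_0/2}\le n^{-9}.$$
So $\|P-J\|_F\le n^{-2}$ except with probability $n^{-5}$. In that case $P$ multiplies every discrepancy by at most $2n^{-3/2}\le1/n$.

Second, a *chain* is a time-ordered sequence of rings in which consecutive pairs share a node. For $d=\lceil300\ln n\rceil$, the expected number of chains of length $d$ in a round is at most
$$n\frac{(2n\tau_0)^d}{d!}\le n\left(\frac{40e\ln n}{d}\right)^d\le ne^{-d}\le n^{-5}.$$
Compare the integer process with the divisible process started from the same vector at the beginning of the round. After a ring, the error at either node is at most the larger of their previous errors plus $1/2$. If there is no chain of length $d$, all errors are thus at most $150\ln n$.

A round with both properties turns every discrepancy $D$ into at most $D/n+300\ln n$. Hence $k=\max\{1,\lceil\ln\Delta/\ln n\rceil\}$ such rounds suffice. By Markov's inequality, more than $k$ of the first $2k$ rounds fail with probability at most $4n^{-5}$. ∎

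### 2.2 Phase 2: Confining the Misplaced Tokens

Let $w=\lfloor n/4\rfloor$. A vector with total $m$ is *narrow* if it agrees with $b^m$ on all slots outside the window $(m-w,m+w]$. By (F1), narrow vectors stay narrow. They lie between $b^{m-w}$ and $b^{m-w}+(1,\dots,1)$, so they belong to $X(m,2)$.

**Lemma 7.** *There is a deterministic time $\tau_1=O((\ln\Delta+\ln^4n)/n)$ at which, with probability at least $1-n^{-3}$, all vectors of initial discrepancy at most $\Delta$ are narrow.*

*Proof.* We first reduce the number of misplaced tokens. Then we repeatedly halve the number of tokens above a threshold, raising the threshold slightly each time. Every application of Lemma 5 is to a deterministic set and a fresh time interval.

Fix $m$. After Phase 1 it suffices to treat $X(m,K)$. Its vectors satisfy $|x_i-b^m_i|\le K$, and so $s_m(x)\le Kn$. Let $a_0$ be the largest power of two not exceeding $n/(20\log_2n)$.

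*Reducing $s_m$.* For an integer $a\ge1$, at most $(n+1)^{2a}$ vectors in $X(m,K)$ have $s_m\le a$. If $s_m(x)>a/2$, then at least $a/(2K)$ nodes lie above $b^m$ and at least $a/(2K)$ lie below it. By (F2), at least $a^2/(4K^2)$ pairs decrease $s_m$. Lemma 5 shows that after time $48K^2\ln n/a$ all these vectors have $s_m\le a/2$, except with probability
$$\bigl(4(n+1)^2\bigr)^a n^{-9a}\le n^{-6}.$$
Let $a$ run down through the powers of two, from the first one that is at least $Kn$ to $2a_0$. After total time $O(K^2\ln n/a_0)=O(\ln^4n/n)$, all vectors have $s_m\le a_0$.

*Raising the threshold.* Suppose that all current vectors satisfy $s_\theta\le a$, for some $\theta\ge m$ and some integer $1\le a\le a_0$. Put $\theta'=\theta+2a_0$. We show that soon all of them satisfy $s_{\theta'}\le a/2$.

By (F1), we may replace each vector $x$ by the coordinatewise maximum of $x$ and $b^\theta$. This maximum belongs to
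$$A=\Bigl\{b^\theta+z:\ z\in\{0,\dots,K\}^n,\ \textstyle\sum_i z_i\le a\Bigr\}.$$
The set $A$ is closed under balancing, again by (F1), and $|A|\le(n+1)^a$.

Consider a vector in $A$ with $s_{\theta'}>a/2$. At least $a/(2K)$ nodes have an occupied slot above $\theta'$. The $2a_0$ slots in $(\theta,\theta']$ belong to distinct nodes, and at least $a_0$ of these slots are empty. A node with such an empty slot has no occupied slot above $\theta'$. Hence at least $aa_0/(2K)$ pairs decrease $s_{\theta'}$. By Lemma 5, time $24K\ln n/a_0$ suffices except with probability $(4(n+1))^an^{-9a}\le n^{-6}$.

Start with $\theta=m$ and $a=a_0$, and apply this $1+\log_2a_0\le\log_2n$ times. This takes time $O(\ln^4n/n)$ and leaves no occupied slot above $m+2a_0\log_2n\le m+w$. By (F3), the same argument removes all empty slots $\le m-w$.

A union bound over the $O(\log n)$ stages and the $n$ residues of $m$ completes the proof. ∎

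### 2.3 Phase 3: Counting Inversions

An *inversion* of a narrow vector $x$ is a pair of slots $k<l$ with $k$ empty and $l$ occupied. Its *length* is $l-k$. Let $I(x)$ be the number of inversions.

Both slots of an inversion lie in the window, whose slots belong to distinct nodes. So exactly $I(x)$ pairs of nodes change $x$, one for each inversion. The pair belonging to $(k,l)$ moves a token from $l$ to $k$, which lowers $I$ by exactly $l-k$.

Let $\mathcal P_N(m)$ be the set of narrow vectors with total $m$ and at most $N$ inversions. We omit $m$ when it is fixed. For each occupied slot, count the empty slots below it. The nonzero counts form a partition of $I(x)$, which together with $m$ determines $x$. The usual generating function estimate for partitions [11] gives, for every $\beta>0$,
$$|\mathcal P_N|\le e^{\beta N}\prod_{j\ge1}(1-e^{-\beta j})^{-1}\le e^{\beta N+\pi^2/(6\beta)}.$$
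With $\beta=1/\sqrt N$ we obtain
$$|\mathcal P_N|\le e^{3\sqrt N}.\tag{1}$$

Start the process from all narrow vectors with total $m$. Let $U_N(m)$ be the first time at which all of them lie in $\mathcal P_N(m)$.

**Lemma 8.** *For every integer $N\ge1$, we have $\Pr[U_N>200/\sqrt N]\le e^{-2\sqrt N}$. Moreover, $\mathbb E\,e^{2U_{16}}$ is bounded by an absolute constant.*

*Proof.* We show that half of all inversions are long enough to reduce $\sqrt I$ by a constant. This gives a tail bound strong enough to offset (1).

Suppose that $x$ has $r$ inversions of length $h$, with lower slots $k_1<\dots<k_r$. Then $(k_p,k_q+h)$ is an inversion whenever $p\le q$. Thus $r(r+1)/2\le I$, and $r\le\sqrt{2I}$. Summing over $h$, at most $I/2$ inversions have length at most $\sqrt{I/8}$. Resolving any other inversion lowers $\sqrt I$ by more than
$$\frac{\sqrt{I/8}}{2\sqrt I}>\frac16.$$

Let $H_L$ be the time until all vectors started in $\mathcal P_L$ have at most $L/2$ inversions. Apply Lemma 5 with $f=\lceil6\sqrt I\rceil\le7\sqrt L$ and $\rho=L/4$. Together with (1), this gives
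$$\Pr[H_L>\tau]\le\exp\bigl(13\sqrt L-3L\tau/16\bigr).\tag{2}$$

By the strong Markov property, $U_N$ is stochastically dominated by a finite sum of independent copies of $H_{2N},H_{4N},\dots$. By (2), $\Pr[H_L>80/\sqrt L]\le e^{-2\sqrt L}$. The first claim follows from
$$\sum_{j\ge1}\frac{80}{\sqrt{2^jN}}\le\frac{200}{\sqrt N}\qquad\text{and}\qquad\sum_{j\ge1}e^{-2\sqrt{2^jN}}\le e^{-2\sqrt N}.$$

Inequality (2) also shows that $H_L$ is dominated by $70/\sqrt L$ plus an exponential variable of rate $3L/16$. For $L\ge32$ we get
$$\mathbb E\,e^{2H_L}\le e^{140/\sqrt L}\left(1-\frac{32}{3L}\right)^{-1}.$$
The product of these bounds over $L=32,64,\dots$ converges. ∎

We also need the exact merging time of two vectors. For narrow $x,x'$ with the same total, let $d(x,x')$ be the number of slots occupied in $x$ but empty in $x'$. Equally many slots are occupied in $x'$ but empty in $x$. The next lemma adapts [12, Proposition 4.3].

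**Lemma 9.** *If $d(x,x')=d\ge1$, then the time $T$ at which $x$ and $x'$ merge is distributed as $E_1+\dots+E_d$, where the $E_j$ are independent exponential variables of rate $j^2$. Furthermore, $e^\tau\Pr[T>\tau]$ is non-decreasing in $\tau$ and tends to $2d/(d+1)$.*

*Proof.* Exactly $d^2$ pairs join a slot occupied only in $x$ to a slot occupied only in $x'$. Each of them lowers $d$ by one. On any other pair of window slots, one vector dominates the other. Balancing preserves this domination and both sums, so it leaves $d$ unchanged. This proves the first claim.

With $Z=E_2+\dots+E_d$, we have
$$e^\tau\Pr[T>\tau]=\mathbb E\min\{e^\tau,e^Z\}\ \nearrow\ \prod_{j=2}^d\frac{j^2}{j^2-1}=\frac{2d}{d+1}.\qquad∎$$

*Proof of Theorem 2.* Except with probability $e^{-\Omega(t)}$, step $t$ occurs between the times $t/(2B)$ and $2t/B$. It therefore suffices to bound the number of survivors from above at the first time and from below at the second.

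For the upper bound, let $\tau=t/(2B)$ and $N=\lceil(400/\tau)^2\rceil$. If $C$ is large, then $\tau_1\le\tau/2$. Also $200/\sqrt N\le\tau/2$. By Lemmas 7 and 8, all survivors at time $\tau$ lie in $\mathcal P_N$, except with probability $n^{-3}+e^{-2\sqrt N}$. Since $\sqrt N=\Theta(n^2/t)$, the bound follows from (1).

For the lower bound, let $\tau=2t/B$ and $d=\lfloor1/(4\tau)\rfloor$. If $c$ is small, then $d\ge1$ and $d=\Theta(n^2/t)=o(n)$. Draw two narrow vectors $x,x'$ with total $m$, uniformly and independently of each other and of the clocks. There are $\binom{2w}{w}=e^{\Omega(n)}$ such vectors, and only $e^{o(n)}$ lie within distance $d$ of a given one. So $d(x,x')\ge d$ except with probability $e^{-\Omega(n)}$. Markov's inequality gives
$$\Pr[E_1+\dots+E_d\le\tau]\le e^{d^2\tau}\prod_{j=1}^d\frac{j^2}{j^2+d^2}\le e^{d/4}2^{-d}\le e^{-2d/5}.$$
By Lemma 9, $x$ and $x'$ merge by time $\tau$ with probability at most $2e^{-2d/5}$.

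Let $R$ be the number of survivors of $X(m,\Delta)$ at time $\tau$. Given the clocks, the images of $x$ and $x'$ are independent and identically distributed on at most $R$ values. They coincide with probability at least $1/R$. Hence $\mathbb E[1/R]\le2e^{-2d/5}$, and so $\Pr[R\le e^{d/5}]\le2e^{-d/5}$. ∎

### 2.4 Phase 4: The Last Inversion

Let $\sigma(m)$ be the time until all narrow vectors with total $m$ have reached $b^m$.

**Lemma 10.** *There is an absolute constant $C_0$ such that the following hold for all $\tau\ge0$.*

1. $\Pr[\sigma(m)>\tau]\le C_0e^{-\tau}$.
2. $\Pr[U_1(m)>\tau]\le C_0e^{-3\tau/2}$.
3. *If $m\not\equiv m'\pmod n$, then* $\Pr[\sigma(m)>\tau\text{ and }\sigma(m')>\tau]\le C_0e^{-3\tau/2}$.

*Proof.* We first prove the three bounds with the initial vectors restricted to $\mathcal P_{16}$, a set of bounded size.

For the first bound, apply Lemma 9 to each vector and $b^m$. For the second, apply Lemma 5 with $f=I$ and $\rho=2$, calling a vector bad if $I\ge2$.

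For the third, use states $(x,x')\in\mathcal P_{16}(m)\times\mathcal P_{16}(m')$ and $f=I(x)+I(x')$. Call a state bad if neither component is a step vector. Then at least two pairs of nodes decrease $f$. This is clear if one component has two or more inversions. Otherwise the inversions are $(m,m+1)$ and $(m',m'+1)$, which belong to different pairs of nodes. So Lemma 5 applies with $\rho=2$.

To remove the restriction, restart at the stopping time $U=U_{16}(m)$, or at $U=\max\{U_{16}(m),U_{16}(m')\}$ for the third bound. A restricted bound $C_1e^{-\gamma\tau}$ with $C_1\ge1$ yields the unrestricted bound $C_1\mathbb E\,e^{-\gamma(\tau-U)}$. This also covers the event $U>\tau$, on which the integrand is at least one. Since $\gamma\le2$, Lemma 8 bounds $\mathbb E\,e^{\gamma U}$ by a constant. ∎

We can now define $\kappa$. If the highest occupied slot of a vector with total $m$ is $l$, then $l-m$ empty slots lie below it. If the lowest empty slot is $k$, then $m+1-k$ occupied slots lie above it. So vectors in $\mathcal P_N(m)$ agree with $b^m$ outside $(m-N,m+N]$.

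For $N\le w$, the set $\mathcal P_N(m)$ is therefore the set of binary words of length $2N$ with $N$ ones and at most $N$ inversions. Each pair of positions acts on these words as a comparator at rate one. Let $\sigma_N(m)\le\sigma(m)$ be the time until all of them are sorted. Its law depends only on $N$. Put
$$g(N,\tau)=e^\tau\Pr[\sigma_N>\tau]\qquad\text{and}\qquad\kappa=\sup_{N,\tau}g(N,\tau).$$

**Lemma 11.** *We have $4\le\kappa<\infty$, and $g(N,\tau)\to\kappa$ whenever both $N$ and $\tau$ tend to infinity.*

*Proof.* Lemma 10 gives $\kappa\le C_0$. For the convergence, it suffices to show that $g$ is non-decreasing in each argument. For $N$ this follows from $\mathcal P_N\subseteq\mathcal P_{N+1}$.

For $\tau$, view the set of survivors as a finite Markov chain absorbed at $\{b^m\}$. Every other state of this chain contains some $x\ne b^m$, and at most one pair turns $x$ into $b^m$. The absorption rate is thus at most one. Hence $\frac{d}{d\tau}\Pr[\sigma_N>\tau]\ge-\Pr[\sigma_N>\tau]$, as required.

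For the lower bound, we count pairs of inputs that have not merged. Fix integers $M\ge2$ and $d\ge1$, and let $N=(Md)^2$. For $r=1,\dots,M$, modify $b^m$ by emptying the slots in $(m-rd,m]$ and filling those in $(m,m+rd]$. This gives $M$ vectors in $\mathcal P_N$ with pairwise distances at least $d$. Let $Y_\tau$ be the number of pairs of them that are still distinct at time $\tau$. By Lemma 9,
$$\liminf_{\tau\to\infty}e^\tau\,\mathbb EY_\tau\ge\binom M2\frac{2d}{d+1}.$$

If $\sigma_N\le\tau$, then $Y_\tau=0$. If $U_1\le\tau$, the vectors take at most two values, because $|\mathcal P_1|=2$. In that case $Y_\tau\le M^2/4$. Lemma 10 now gives
$$\mathbb EY_\tau\le\frac{M^2}{4}\Pr[\sigma_N>\tau]+M^2C_0e^{-3\tau/2}.$$
Therefore $\kappa\ge4\cdot\frac{M-1}{M}\cdot\frac{d}{d+1}$. Let $M$ and $d$ tend to infinity. ∎

It remains to combine the $n$ residues. We use the following form of the Chen–Stein bound [2, Theorem 1]. Suppose that each event $A_i$ of a finite family is independent of the collection of events with indices outside a set $\Gamma_i\ni i$. With $\lambda=\sum_i\Pr[A_i]$,
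$$\bigl|\Pr[\text{no }A_i\text{ occurs}]-e^{-\lambda}\bigr|\le\sum_i\sum_{j\in\Gamma_i}\Pr[A_i]\Pr[A_j]+\sum_i\sum_{j\in\Gamma_i\setminus\{i\}}\Pr[A_i\cap A_j].\tag{3}$$

**Lemma 12.** *Let $N=\lceil\ln^2n\rceil$, and let $Q\subseteq\{1,\dots,n\}$ have size $(1-o(1))n$. For every fixed $y$,*
$$\Pr\Bigl[\max_{m\in Q}\sigma_N(m)\le\ln n+y\Bigr]\to\exp(-\kappa e^{-y}).$$

*Proof.* Let $A_m$ be the event $\sigma_N(m)>\ln n+y$. By Lemma 11, $\lambda\to\kappa e^{-y}$.

The event $A_m$ depends only on the clocks between nodes that own a slot in $(m-N,m+N]$. We may therefore let $\Gamma_m$ consist of the elements of $Q$ at cyclic distance less than $2N$ from $m$. By Lemma 10, the right-hand side of (3) is at most $4Nn\cdot O(n^{-2}+n^{-3/2})=o(1)$. ∎

*Proof of Theorem 1.* Let $\tilde S$ be the time of step $S(\Delta)$, and let $N=\lceil\ln^2n\rceil$. For $N\le m\le n-N$, all vectors in $\mathcal P_N(m)$ are binary and hence lie in $X(m,\Delta)$. Thus
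$$\tilde S\ge\max_{N\le m\le n-N}\sigma_N(m).\tag{4}$$

In the other direction, apply Lemma 7 and then Lemma 8 for every residue. Except with probability $n^{-3}+ne^{-2\sqrt N}=O(1/n)$, we have
$$\tilde S\le\tau_1+\frac{200}{\sqrt N}+\max_{1\le m\le n}\sigma'_N(m),\tag{5}$$
where $\sigma_N'$ is defined from the clocks after time $\tau_1+200/\sqrt N$.

If $\ln\Delta=o(n)$, the first two terms in (5) are $o(1)$. By Lemma 12, the bounds (4) and (5) imply $\Pr[\tilde S\le\ln n+y]\to\exp(-\kappa e^{-y})$. Finally, the number of steps by time $\ln n+y$ has mean $B(\ln n+y)$ and standard deviation $o(B)$. Since the limit is continuous in $y$, the theorem follows. ∎

### 2.5 Large Initial Discrepancy

*Proof of Theorem 3.* Inequality (5) holds for every $\Delta$. By Lemma 10, its last term is at most $2\ln n$ except with probability $O(1/n)$. Converting time to steps gives the upper bound.

Theorem 1 gives $S(\Delta)\ge S(1)=\Omega(n^2\log n)$ with probability $1-o(1)$. It remains to prove the bound $\Omega(n\log\Delta)$, for which we may assume $\Delta\ge n$. We show that a constant fraction of the nodes stays far from the average.

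Let $r=\lfloor n/200\rfloor$. The *deviation* of a node is the distance of its load from the average. A vector is *$\delta$-spread* if at least $20r$ nodes have deviation at least $\delta$. We claim that for $\delta\ge10$, a $\delta$-spread vector is $\delta/5$-spread after $r$ steps, with probability $1-e^{-\Omega(n)}$.

Call a node *small* if its deviation at the start is below $\delta/2$. At most $2r$ nodes are touched during the $r$ steps. So the claim is immediate if at least $22r$ nodes are not small.

Otherwise, mark $20r$ nodes of deviation at least $\delta$. A step is *useful* if it joins an untouched marked node to an untouched small node. Both then have deviation at least $\delta/4-1/2\ge\delta/5$, and we mark both. In any other step we remove all marks from the two nodes.

There are always at least $18r(n-24r)\ge15.8\,rn$ useful pairs, and each gains one mark. Summed over all other pairs, the number of marks lost is at most
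$$2r\cdot n+20r\cdot24r\le4.4\,rn.$$
The first term covers touched marked nodes. The second covers untouched marked nodes whose partner is touched or not small. The conditional expected gain per step is therefore at least $11rn/B\ge1/10$. The increments are bounded, so Azuma's inequality leaves at least $20r$ marks with probability $1-e^{-\Omega(n)}$. This proves the claim.

Now start with load $\Delta$ on $\lfloor n/2\rfloor$ nodes and load zero elsewhere. This vector is $\Delta/3$-spread. Apply the claim $\lfloor\log_5(\Delta/30)\rfloor$ times. If $\ln\Delta\le e^{cn}$ for a small enough $c$, all applications succeed with probability $1-o(1)$. The resulting vector is $10$-spread, so it is not a step vector. Hence $S(\Delta)>r\lfloor\log_5(\Delta/30)\rfloor=\Omega(n\log\Delta)$. ∎
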